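# Reconstruction of network dynamics from the physical measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact reconstruction of a network of chaotic maps usually relies on pairs of consecutive states. We ask whether the physical measure alone determines the network. For weakly coupled expanding circle maps with a trigonometric polynomial library, we prove that it does for almost every isolated map. Finitely many means and equal-time covariances determine all links, their directions and the coupling functions, with constants independent of the network size $N$. Links of size $\epsilon$ are recovered from order $\epsilon^{-2}\ln N$ noisy snapshots without time labels, and this order is optimal for independent snapshots. The conclusion fails for affine isolated maps, and it fails if arbitrary analytic couplings are allowed. The proof uses the complex critical orbits of the isolated map.

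## 1. Introduction

Methods that recover network dynamics typically regress the next state on the present one [STW18, ETvSP20, TE23]. Pereira, Roque dos Santos and van Strien [PRS23] showed that, under mixing and near-product assumptions, a time series of length of order $k^2\ln N$ suffices for a node of degree $k$. Their method replaces the physical measure by a nearby product measure and treats the difference as an error. We ask whether this difference contains the network. The question matters when sampling is slower than mixing, or when each copy of a system can be observed only once.

In general, many maps share an invariant measure. Fitting models to invariant measures [YNN+23] therefore faces a uniqueness problem, which has been addressed by driving the system [NCT17] or by using delay coordinates [BMY25]. For linear stochastic networks, there are conditions under which stationary covariances identify the weights of a known graph [DHA+23] or reveal weak links [LKT17]. In static additive noise models, nonlinearity can reveal causal direction [HJM+08]. We know of no corresponding theorem for undriven networks of deterministic maps.

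Here we show that the physical measure of a weakly coupled network determines its equations, provided the isolated map has a property we call rigidity. We prove that almost every isolated map is rigid, and give explicit examples such as $2x+a\sin x$ with $0<a<1$. Sparsity is not needed for uniqueness, and cycles and reciprocal links are allowed. For sparse networks we find the optimal order of the number of snapshots.

## 2. Dynamics on weakly coupled networks

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We consider $x(t+1)=F(x(t))$ on $\mathbb T^N$, where

$$F_i(x)=f(x_i)+H_i(x),\qquad H_i(x)=h_{ii}(x_i)+\sum_{j\ne i}h_{ij}(x_i,x_j). \tag{1}$$

There is a link from $j$ to $i$ when $h_{ij}\neq0$. We make three assumptions.

*(i) Expanding isolated map.* We have $f(x)=bx+g(x)$, where $b\ge2$ is an integer, $g$ is a real trigonometric polynomial and $f'>1$. We write $\nu=\rho\,dx$ for its absolutely continuous invariant probability measure. The map $f$ is known. The mismatches $h_{ii}$ are unknown.

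*(ii) Network library.* Put $e_0=1$ and $e_q(x)=e^{\mathrm iqx}-\int e^{\mathrm iqx}d\nu$ for $q\ne0$. For a fixed $r\ge1$,

$$h_{ii}\in\operatorname{span}\{e^{\mathrm ipx_i}:|p|\le r\},\qquad h_{ij}\in\operatorname{span}\{e^{\mathrm ipx_i}e_q(x_j):|p|\le r,\ 0<|q|\le r\}.$$

This is a trigonometric version of the library in [PRS23]. Centering in $x_j$ loses no generality, since the mean can be moved into $h_{ii}$. We denote by $|h_{ij}|$ the sum of the moduli of the coefficients. A *network* is a real-valued $H=(h_{ij})$. Complex $H$ appear in the proofs.

*(iii) Weak coupling.* For some $k\ge1$, the norm

$$\|H\|_k=\max\Big\{\max_i\Big(|h_{ii}|+\sum_{j\neq i}(|h_{ij}|+|h_{ji}|)\Big),\ k\max_{i\ne j}|h_{ij}|\Big\}$$

is at most a constant $\alpha_0=\alpha_0(f,r)$. For $k=1$ this only bounds the total coupling at each node. If each node has at most $k$ neighbors, $|h_{ii}|\le\alpha$ and $|h_{ij}|\le\alpha/k$, then $\|H\|_k\le3\alpha$.

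Under these assumptions $F$ is expanding. We denote its physical measure by $\mu_H$.

## 3. Reconstruction from snapshots

We observe

$$y^{(s)}=x^{(s)}+z^{(s)},\qquad s=1,\dots,n. \tag{2}$$

The states $x^{(s)}$ are either independent with law $\mu_H$, or taken from one stationary orbit at distinct deterministic times, which are not disclosed. The noise entries are independent copies of a variable $z$ of known law, and are independent of the states.

The aim is to find $H$ from the means and covariances

$$M_i(p)=\int e_p(x_i)\,d\mu_H,\qquad C_{ij}(p,q)=\int e_p(x_i)e_q(x_j)\,d\mu_H-M_i(p)M_j(q), \tag{3}$$

where $i\ne j$, $0<|p|,|q|\le d$, and $d$ does not depend on $N$. The difficulty is that $h_{ij}$ and $h_{ji}$ act on the same covariances, as do all indirect paths between $i$ and $j$.

## 4. Main results: informal statements

We obtain three results: (I) typical isolated maps are rigid; (II) rigidity makes the network a function of its physical measure; and (III) this function can be evaluated from an optimal number of snapshots.

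### 4.1. Rigidity of the isolated map

To first order, a link $j\to i$ changes the density through a derivative in $x_i$, and the reverse link through a derivative in $x_j$. Rigidity (Definition 1) ensures that these effects cannot cancel.

> **Theorem 1 (Typical isolated maps are rigid).** For each $b$ and each positive degree of $g$, almost every $f$ is rigid. So is $bx+a\sin x$ whenever $b$ is even and $0<a<b-1$.

Although $f$ has no real critical point, it has complex ones. We show that $\rho$ branches at infinitely many points of a critical orbit. A cancellation would force a trigonometric polynomial to vanish at all of them. Square-root singularities along real critical orbits are well known for unimodal maps [Rue09].

### 4.2. Exact reconstruction

> **Theorem 2 (Physical measure determines the network).** If $f$ is rigid, the numbers (3) determine $H$. A fixed linear map, applied to one node or one pair at a time, returns $H$ up to an error $\mathcal O(\|H\|_k^2)$, uniformly in $N$ and $k$.

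Section 7.4 shows that neither the condition on $f$ nor the restriction to a library can simply be dropped.

### 4.3. Robust reconstruction

> **Theorem 3 (Optimal number of snapshots).** If degrees are at most $k$ and links have size at least $\epsilon$, order $\epsilon^{-2}\ln N$ snapshots recover the directed graph. For independent snapshots, no method achieves a smaller order.

**Remark 1 (Number of snapshots for networks).** With links of size $\alpha/k$, the requirement is $n\asymp\alpha^{-2}k^2\ln N$. For fixed small $\alpha$, the scaling $k^2\ln N$ of [PRS23] thus survives the loss of all temporal information, and is then optimal.

## 5. Mathematical preliminaries

The letter $K$ denotes constants that may change from line to line and never depend on $N$ or $k$. Let $\mathcal C=\mathbb C/2\pi\mathbb Z$, and let $\mathcal T_r$ be the space of complex trigonometric polynomials of degree at most $r$.

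### 5.1. Expanding maps

A $C^2$ expanding map of a torus has a unique absolutely continuous invariant probability measure. This measure is physical and mixing, and has positive density [KS69].

The transfer operator of $f$ is

$$\mathcal Pu(x)=\sum_{y\in\mathbb T,\ f(y)=x}\frac{u(y)}{f'(y)}.$$

Choose $\sigma>0$ such that the inverse of the lift of $f$ extends holomorphically to a neighborhood of $|\operatorname{Im}z|\le2\sigma$, with derivative of modulus less than one. Put $\Sigma=\{z\in\mathcal C:|\operatorname{Im}z|<2\sigma\}$. Then $\mathcal P$ is compact on the bounded holomorphic functions on $\Sigma$ [Rue76]. Together with mixing, this implies that $\rho$ belongs to that space and that, for some $\theta<1$,

$$\sup_\Sigma\Big|\mathcal P^tu-\rho\int_{\mathbb T}u\,dx\Big|\le K\theta^t\sup_\Sigma|u|. \tag{4}$$

### 5.2. Fano's inequality

Suppose that laws $P_1,\dots,P_J$ each have relative entropy at most $\kappa$ with respect to a law $P_0$. Then any estimator of the index is correct with average probability at most $(\kappa+\ln2)/\ln J$ [CT06].

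## 6. Typical isolated maps are rigid

**Definition 1 (Rigidity).** Put $Qu=\mathcal P(u\rho)$. The map $f$ is *$r$-rigid* if the equation $(Qu)'=Qv$, with $u,v\in\mathcal T_r$, has only the solution $u=v=0$. It is *rigid* if it is $r$-rigid for every $r$.

**Hypothesis 1 (Escaping critical orbits).** The function $g$ is nonconstant and the critical points of $f:\mathcal C\to\mathcal C$ are simple. The points $f^t(c)$, with $c$ critical and $t\ge0$, are pairwise distinct, and $|\operatorname{Im}f^t(c)|\to\infty$.

**Theorem 1.**

1. *Hypothesis 1 implies that $f$ is rigid.*
2. *The map $bx+a\sin x$ satisfies Hypothesis 1 if $b$ is even and $0<a<b-1$, or if $b$ is odd and $a>0$ is small.*
3. *Fix $b\ge2$ and $D,r\ge1$. Among the real $g\in\mathcal T_D$ with $b+g'>1$, those for which $f$ is not $r$-rigid lie in the zero set of a nonzero real-analytic function. In particular, almost every such $f$ is rigid.*

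We first continue $\rho$ into the cylinder and then locate its branch points. Hypothesis 1 is in force in Sections 6.1 and 6.2.

### 6.1. The density continues analytically

Let $\mathcal O=\{f^t(c):c\text{ critical},\ t\ge1\}$. This set is closed, discrete, forward invariant and disjoint from $\mathbb T$. Call a piecewise analytic path *admissible* if it starts on $\mathbb T$ and avoids $\mathcal O$, except possibly at its endpoint.

Write $f=b\chi$, where $\chi(z)=z+g(z)/b$ restricts to a diffeomorphism of $\mathbb T$. Since $g$ is real and nonconstant, there is $y_0$ such that

$$|\chi'(z)|\ge2\quad\text{for }|\operatorname{Im}z|\ge y_0. \tag{5}$$

**Lemma 1.** *An admissible path has $b$ lifts under $f$ that start on $\mathbb T$. They are admissible, and at most one of them ends at a critical point or at a point of $\mathcal O$.*

*Proof.* By (5), a lift under $f$ or $\chi$ of a path of finite length stays bounded. Hence it continues as long as the path avoids critical values. In particular, $f$ is a covering over $\mathcal C\setminus\mathcal O$. The lift also converges at the endpoint, because its cluster set is connected and lies in a discrete fiber. It is admissible because $f(\mathcal O)\subset\mathcal O$.

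For two different lifts $\gamma,\tilde\gamma$ starting on $\mathbb T$, the difference $\chi\circ\gamma-\chi\circ\tilde\gamma$ takes values in $(2\pi/b)\mathbb Z/2\pi\mathbb Z$. It is therefore constant, and it is nonzero at the start. So the $b$ endpoints are distinct. By Hypothesis 1, $f$ is injective on the union of $\mathcal O$ and the critical set, which gives the last claim. ∎

**Lemma 2.** *The density $\rho$ continues analytically along every path in $\mathcal C\setminus\mathcal O$ that starts on $\mathbb T$.*

*Proof.* Let $\varpi:\mathbb D\to\mathcal C\setminus\mathcal O$ be a universal cover with $\varpi(0)\in\mathbb T$. For each $y\in\mathbb T$ with $f^t(y)=\varpi(0)$, there is a holomorphic $\phi_{t,y}:\mathbb D\to\mathcal C\setminus\mathcal O$ with $f^t\circ\phi_{t,y}=\varpi$ and $\phi_{t,y}(0)=y$.

These maps form a normal family by Montel's theorem. Near $0$ their derivatives tend to zero uniformly as $t\to\infty$, so every limit is a constant in $\mathbb T$. Hence, given a smaller disc in $\mathbb D$, all the $\phi_{t,y}$ map it into $\Sigma$ when $t$ is large. On that disc the function

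$$\sum_y\frac{\rho\circ\phi_{t,y}}{(f^t)'\circ\phi_{t,y}}$$

is holomorphic. It equals $\rho\circ\varpi$ near $0$, because $\mathcal P^t\rho=\rho$. ∎

Consequently the identity

$$\rho(z)=\sum_{l=1}^b\frac{\rho}{f'}\big(\phi_l(z)\big) \tag{6}$$

persists along admissible paths, where the inverse branches $\phi_l$ follow the lifts in Lemma 1.

### 6.2. The density has infinitely many branch points

**Lemma 3.** *There are a critical point $c$, an admissible path $\gamma$ ending at $c$ and an integer $j\ge0$ with the following property. For every $t\ge1$ the path $f^t\circ\gamma$ is admissible, and near its endpoint $c_t=f^t(c)$ the continuation of $\rho$ has the form*

$$\rho(z)=A_t(z)+(z-c_t)^{j-1/2}B_t(z), \tag{7}$$

*with $A_t,B_t$ holomorphic and $B_t(c_t)\ne0$.*

*Proof.* Along an admissible path ending at a critical point $c$, the continuation of $\rho$ is holomorphic at $c$, since $c\notin\mathcal O$. As $c$ is simple, the local function $(\rho/f')\circ f^{-1}$ is a convergent series in half-integer and integer powers of $z-f(c)$, with exponents at least $-1/2$. We claim that a noninteger exponent occurs for some critical point and some path.

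Suppose not. By (6), Lemma 1 and induction on $t$, every branch of $\rho$ extends holomorphically to every point $f^t(c)$. The monodromy theorem in $\mathbb C$ then shows that $\rho$ is entire.

Define $\omega=(\rho/\chi')\circ\chi^{-1}$ near $\mathbb T$. It continues along all paths avoiding the critical values of $\chi$. By our supposition, each branch extends to these values too. So $\omega$ is entire, and on $\mathcal C$ we have

$$\rho=\chi'\cdot(\omega\circ\chi),\qquad \rho(bz)=\frac1b\sum_{l=1}^b\omega\Big(z+\frac{2\pi l}b\Big).$$

Let $S_u(Y)=\max_{|\operatorname{Im}z|\le Y}|u|$. The second identity gives $S_\rho(bY)\le S_\omega(Y)$.

Take $Y$ large and a point $w$ with $|\operatorname{Im}w|=Y$ whose real part is not that of a critical value of $\chi$. Lift the vertical segment from $\mathbb T$ to $w$ under $\chi$, starting on $\mathbb T$. By (5), the endpoint $z$ satisfies $|\operatorname{Im}z|\le y_0+Y/2\le Y$. Also $|\operatorname{Im}z|\ge y_0$, because the image of $\{|\operatorname{Im}z|\le y_0\}$ is compact. The first identity now gives $|\omega(w)|\le S_\rho(Y)/2$. By continuity and the maximum principle,

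$$S_\rho(bY)\le S_\omega(Y)\le\tfrac12S_\rho(Y).$$

This is impossible, and the claim follows.

Choose $c$ and $\gamma$ as in the claim. Perturb $\gamma$ so that, apart from its endpoint, it avoids the countable set $\bigcup_tf^{-t}(\mathcal O)$. Then all its images are admissible. Apply (6) along $f^{t+1}\circ\gamma$. By Lemma 1, all terms are holomorphic at the endpoint except the one that follows $f^t\circ\gamma$. For $t=0$ this gives (7) at $c_1$. For $t\ge1$ the map $f$ is locally invertible at $c_t$, so (7) passes from $c_t$ to $c_{t+1}$. ∎

### 6.3. Proof of Theorem 1

*Item 1.* Suppose $(Qu)'=Qv$. Since $(\mathcal P\psi)'=\mathcal P((\psi/f')')$, we have $\mathcal Pw=0$ for

$$w=a_1\rho'+a_0\rho,\qquad a_1=u/f',\qquad a_0=(u/f')'-v.$$

Continue the identity $\mathcal Pw=0$ along $f^{t+1}\circ\gamma$, where $t\ge1$. By Lemma 1, the $b-1$ terms that do not follow $f^t\circ\gamma$ are holomorphic at the endpoint. Hence the continuation of $w$ along $f^t\circ\gamma$ is holomorphic at $c_t$.

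The functions $a_0,a_1$ are holomorphic at $c_t$. So the branched part $\psi=(z-c_t)^{j-1/2}B_t$ of (7) satisfies

$$a_1\psi'+a_0\psi=0.$$

Since $\psi'/\psi$ has a pole at $c_t$, we get $u(c_t)=0$. This holds at infinitely many points of $\mathcal C$, so $u=0$. Then $v\psi=0$, and $v=0$.

*Item 2.* The critical points are $\pi\pm\mathrm is_0$, with $s_0>0$ and $\cosh s_0=b/a$. They are simple. Their images are $b\pi\pm\mathrm is_1$, where $s_1=bs_0-a\sinh s_0>0$.

If $b$ is even, the images lie on the imaginary axis, where $f$ acts by $s\mapsto bs+a\sinh s$. The two orbits escape monotonically in opposite directions.

If $b$ is odd, the orbits are $\pi\pm\mathrm is_t$, with $s_{t+1}=bs_t-a\sinh s_t$. As $a\to0$, we have $s_0=\ln(1/a)+\mathcal O(1)$ and $s_1=b\ln(1/a)+\mathcal O(1)$, so $a\sinh(s_1)/s_1\to\infty$. For small $a$ it follows that $s_1>s_0$ and $|s_{t+1}|\ge2|s_t|$ for $t\ge1$. Hypothesis 1 holds in both cases.

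*Item 3.* The parameter set is open and convex. The map $f$ is $r$-rigid exactly when the functions $Qe^{\mathrm ipx}$ and $(Qe^{\mathrm ipx})'$, $|p|\le r$, are linearly independent. Their Fourier coefficients are constant multiples of $\int e^{\mathrm ipx-\mathrm imf(x)}\rho\,dx$.

These integrals are real-analytic in $g$. This is classical, and also follows from Proposition 1 below with $N=1$, which does not use rigidity. By items 1 and 2, some finite maximal minor of the matrix of Fourier coefficients is nonzero at one parameter. That minor is the required function. ∎

## 7. Physical measure determines the network

**Theorem 2.** *Let $f$ be $r$-rigid. There are $d$, $K_1$, $\alpha_0\in(0,1/(2K_1)]$ and linear maps $L_1,L_2$, depending only on $f$ and $r$, with the following property. Define $\Gamma(H)$ from the moments (3) by*

$$\Gamma_{ii}=L_1M_i,\qquad(\Gamma_{ij},\Gamma_{ji})=L_2C_{ij}\quad(i<j). \tag{8}$$

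*Then $\Gamma(0)=0$. For all $N$ and $k$, and all networks with $\|H\|_k,\|H'\|_k\le\alpha\le\alpha_0$,*

$$\|\Gamma(H)-\Gamma(H')-(H-H')\|_k\le K_1\alpha\|H-H'\|_k. \tag{9}$$

*In particular, if $\mu_H$ and $\mu_{H'}$ have the same moments (3), then $H=H'$.*

The proof has three steps. We expand the measure in the coupling coefficients, bound covariances by sums over paths, and invert the linear term.

### 7.1. Moments are analytic uniformly in the network size

Estimates uniform in size for analytic coupled maps go back to [BK95, Rug02]. We give a short Fourier version of Rugh's contraction argument that also controls Taylor coefficients.

Let $\mathbf c=(\mathbf c_a)$ list the library coefficients of $H$. A *weight* is a family $\beta_a\ge0$ whose sum over the coefficients of each $H_i$ is at most $\alpha_1$, a constant chosen below. For a power series in $\mathbf c$, put

$$\Big|\sum_\tau A_\tau\mathbf c^\tau\Big|_\beta=\sum_\tau|A_\tau|\beta^\tau .$$

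This is submultiplicative. For $m\in\mathbb Z^N$, write $e_m(x)=\prod_ie_{m_i}(x_i)$ and $|m|=\sum_i|m_i|$.

**Proposition 1.** *There are $\alpha_1(f,r)>0$ and power series $\mu_m(\mathbf c)$ such that $|\mu_m|_\beta\le e^{-\sigma|m|}$ for every weight $\beta$, and $\mu_m(\mathbf c)=\int e_m\,d\mu_H$ for every network with $\max_i\sum_j|h_{ij}|\le\alpha_1$.*

*Proof.* Fix $\beta$ and set to zero the variables with $\beta_a=0$. We use two norms on functions of $x$ whose coefficients are power series:

$$\Big\|\sum_mA_me_m\Big\|=\sum_m|A_m|_\beta\, e^{-\sigma|m|},\qquad \Big\|\sum_mA_me^{\mathrm im\cdot x}\Big\|_*=\sum_m|A_m|_\beta\,\Lambda^{|m|}.$$

The first is multiplicative on products of functions of different nodes. In one variable, $|\int e^{\mathrm ipx}d\nu|\le Ke^{-2\sigma|p|}$, so $\|e^{\pm\mathrm ix}e_p\|\le\Lambda\|e_p\|$ for a constant $\Lambda\ge1$. With this choice of $\Lambda$,

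$$\|u\psi\|\le\|u\|_*\|\psi\|,\qquad\|uv\|_*\le\|u\|_*\|v\|_*. \tag{10}$$

*One node.* Choose $t_0$ such that the inverse branches of $f^{t_0}$ map $\Sigma$ into $|\operatorname{Im}z|\le\sigma/2$. By (4), for $t\ge t_0$ the function $\mathcal P^te^{-\mathrm iqx}-\rho\int e^{-\mathrm iqx}dx$ is bounded on $\Sigma$ by $K\theta^te^{\sigma|q|/2}$. Integrating it against $e^{\mathrm ipx}$, $p\ne0$, gives

$$\Big|\int(e_p\circ f^t)\,e^{-\mathrm iqx}dx\Big|\le K\theta^te^{\sigma|q|/2-2\sigma|p|}.$$

Since $e_p\circ f^t$ has zero $\nu$-mean, summing over $q$ yields

$$\|e_p\circ f^t\|\le K\theta^te^{-2\sigma|p|},\qquad\|e^{\mathrm ipf^t}\|\le Ke^{-2\sigma|p|}.$$

We can therefore fix $T$ large and $\delta\in(0,1)$ small such that, for $t\ge T$ and $p\ne0$,

$$\|e_p\circ f^t\|+\|e^{\mathrm ipf^t}\|\,(e^{\delta|p|}-1)\le\tfrac12e^{-\sigma|p|}. \tag{11}$$

*The network.* On lifts, write $F^t_i(x)=f^t(x_i)+R_i^t(x)$. Then $R_i^0=0$ and

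$$R_i^{t+1}=bR_i^t+g(f^t(x_i)+R_i^t)-g(f^t(x_i))+H_i\circ F^t .$$

The entire functions $e^{\pm\mathrm if^t(x_j)}$ have finite $*$-norm. By (10), as long as $\max_i\|R_i^t\|_*\le1$,

$$\max_i\|R_i^{t+1}\|_*\le K_t\big(\max_i\|R_i^t\|_*+\alpha_1\big),$$

with $K_t$ depending only on $f,r,t$. Choose $\alpha_1$ so that $\|R_i^t\|_*\le\delta$ for $t<2T$. For $m\neq0$ we have

$$e_m\circ F^t=\prod_{i:\,m_i\ne0}\Big[e_{m_i}(f^t(x_i))+e^{\mathrm im_if^t(x_i)}\big(e^{\mathrm im_iR_i^t}-1\big)\Big].$$

Expand the product and apply (10) to the factors $e^{\mathrm im_iR_i^t}-1$. With (11), this gives

$$\|e_m\circ F^t\|\le\tfrac12e^{-\sigma|m|},\qquad m\ne0,\quad T\le t<2T. \tag{12}$$

*The fixed point.* Write $e_m\circ F^T=\sum_{m'}U_{mm'}e_{m'}$. Consider the sequences $(u_m)$ of power series with $u_0=1$ and $|u_m|_\beta\le e^{-\sigma|m|}$. By (12), $U$ maps this set into itself and contracts the distance $\sup_me^{\sigma|m|}|u_m-\tilde u_m|_\beta$ by the factor $1/2$.

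Iterate from the sequence with $u_m=0$ for $m\ne0$. The iterates do not depend on $\beta$, and we let $(\mu_m)$ be their limit. For real $H$ the iterates are the moments of $F^{Tl}_*\nu^N$, $l\ge0$. These measures thus converge to an $F^T$-invariant measure with exponentially decaying Fourier coefficients, hence with a density. For small $\alpha_1$, the derivative $DF$ expands the maximum norm. By uniqueness for $F^T$, the limit is $\mu_H$. ∎

For $N\le2$, summing the Fourier series shows that the density $\rho_H$ of $\mu_H$ is analytic in $x$ and depends analytically on $H$ in every $C^l$ norm.

### 7.2. Covariances are bounded by sums over paths

Proposition 1 defines the moments (3) for complex $H$ as well.

**Lemma 4.** *Let $\|H\|_k\le\alpha_1/8$. There is a symmetric nonnegative matrix $E$, with row sums at most $2$ and entries at most $4/k$, such that $|C_{ij}(p,q)|\le E_{ij}$ for all $i\ne j$ and $p,q\neq0$.*

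*Proof.* By Proposition 1, $|C_{ij}(p,q)|_\beta\le2$ for every weight. Associate each coefficient of $h_{ll'}$, $l\ne l'$, with the undirected edge $\{l,l'\}$.

We claim that the edges of each monomial in $C_{ij}(p,q)$ connect $i$ to $j$. Otherwise, let $V$ be the component of $i$ in the graph of that monomial, and set to zero all couplings between $V$ and its complement. The physical measure becomes a product, so the covariance vanishes for all small real networks of this form. The restricted power series is then zero, although it still contains the monomial.

Thus each monomial is divisible by a product $\mathbf c_{a_1}\cdots\mathbf c_{a_\ell}$ whose edges form a self-avoiding path from $i$ to $j$. Fix such a product. Put $\beta_a=|\mathbf c_a|+\alpha_1/4$ for its variables and $\beta_a=|\mathbf c_a|$ for the others. A node meets at most two edges of the path, so $\beta$ is a weight. The monomials divisible by this product therefore have total modulus at most

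$$2\prod_{s=1}^\ell\frac{|\mathbf c_{a_s}|}{\beta_{a_s}}\le2\prod_{s=1}^\ell\frac{4|\mathbf c_{a_s}|}{\alpha_1}.$$

Summing over paths, we may take $E=2\sum_{\ell\ge1}W^\ell$, where $W_{ij}=4(|h_{ij}|+|h_{ji}|)/\alpha_1$ and $W_{ii}=0$. The matrix $W$ has row sums at most $1/2$ and entries at most $1/k$. So $W^\ell$ has row sums at most $2^{-\ell}$ and entries at most $2^{1-\ell}/k$. ∎

### 7.3. Proof of Theorem 2

Take first $N\le2$, and let $\dot\rho$ be the derivative of the density at zero coupling in the direction $H$. Differentiating $\int(\psi\circ F)\rho_H=\int\psi\rho_H$ gives the classical linear response equation

$$\dot\rho-\mathcal P^{\otimes N}\dot\rho=-\sum_i\partial_i\mathcal P^{\otimes N}\big(H_i\,\rho^{\otimes N}\big). \tag{13}$$

Write $Q'u=(Qu)'$. By $r$-rigidity, $Q$ and $Q'$ are injective on $\mathcal T_r$, and their ranges $\mathcal V,\mathcal V'$ intersect only in zero.

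For $N=1$, the right side of (13) is $-Q'h_{11}$. If the derivatives of all the $M_1(p)$ vanish, then $\dot\rho=0$, and so $h_{11}=0$.

For $N=2$ and $h_{11}=h_{22}=0$, the right side is

$$-(Q'\otimes Q)H_1-(Q\otimes Q')H_2 . \tag{14}$$

Its integral in either variable vanishes: one term is a derivative in that variable, and the other integrates to zero by the centering in (ii). Each marginal of $\dot\rho$ is therefore fixed by $\mathcal P$ and has zero integral, so it is zero. Hence the means have zero derivative, and the derivative of $C_{12}(p,q)$ is $\int e^{\mathrm i(px_1+qx_2)}\dot\rho$.

If all these derivatives vanish, then $\dot\rho=0$ and (14) is zero. Its two terms lie in $\mathcal V'\otimes\mathcal V$ and $\mathcal V\otimes\mathcal V'$, which intersect only in zero. Thus $h_{12}=h_{21}=0$.

In both cases the unknowns form a finite-dimensional space. So the linearizations remain injective when restricted to frequencies of modulus at most some $d$. Let $L_1$ and $L_2$ be their left inverses.

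Now let $N$ be arbitrary. A network supported on one node or one pair is the product of one of the systems above with isolated nodes. Hence $\Gamma(0)=0$ and $D\Gamma(0)=I$.

By Proposition 1 and Lemma 4, $\Gamma$ is holomorphic on the ball $\|H\|_k<\alpha_1/8$ and satisfies $\|\Gamma(H)\|_k\le K$ there. Cauchy's estimate bounds $D\Gamma$ on the ball of half this radius. The Schwarz lemma then bounds the operator norm of $D\Gamma(H)-I$ by $K_1\|H\|_k$. Take $\alpha_0=\min\{\alpha_1/32,1/(2K_1),1\}$ and integrate along the segment from $H'$ to $H$ to obtain (9). ∎

### 7.4. Reconstruction fails without the hypotheses

**Proposition 2.**

1. *If $f(x)=bx$, every acyclic network with $h_{ii}=0$ and $h_{ij}=h_{ij}(x_j)$ preserves Lebesgue measure.*
2. *Let $f$ satisfy (i), let $N=2$ and let $H$ be small. Then $\mu_H$ is also the physical measure of a map (1) with small real-analytic couplings and no link $2\to1$, and of another with no link $1\to2$.*

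*Proof.* For item 1, order the nodes so that inputs come from earlier nodes. If $x$ is uniform, then $F_i(x)$ is uniform given $x_1,\dots,x_{i-1}$, and these variables determine $F_1,\dots,F_{i-1}$.

For item 2, matching marginal and conditional distribution functions [Ros52] gives an analytic diffeomorphism $\Xi(x)=(\Xi_1(x_1),\Xi_2(x_1,x_2))$ that sends $\mu_H$ to $\nu^2$. It is $C^2$-close to the identity. The map $\Xi^{-1}\circ(f\times f)\circ\Xi$ is expanding and preserves $\mu_H$, and its first coordinate depends only on $x_1$. Exchanging the nodes gives the other map. ∎

## 8. Noisy snapshots case

Let $\mathcal N(k,\epsilon)$ be the set of networks with $\|H\|_k\le\alpha_0$ in which every node has at most $k$ neighbors, counting both directions, and every link has $|h_{ij}|\ge\epsilon$. We take $0<\epsilon\le\alpha_0/k$.

**Hypothesis 2.** The noise satisfies $\mathbb Ee^{\mathrm ipz}\ne0$ for $|p|\le d$.

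Gaussian noise of any variance is allowed. We estimate $\int e^{\mathrm im\cdot x}d\mu_H$ by the average over snapshots of $e^{\mathrm im\cdot y^{(s)}}/\mathbb Ee^{\mathrm im\cdot z^{(s)}}$. Substituting these estimates into (3) and (8) defines $\widehat\Gamma$, in $\mathcal O(nN^2)$ operations.

**Theorem 3.** *Let $f$ be $r$-rigid and assume Hypothesis 2. There are $K_2,K_3>0$, depending only on $f$, $r$ and the noise law, such that the following holds.*

1. *[Reconstruction is exact] Let $H\in\mathcal N(k,\epsilon)$, $\lambda\in(0,1/2)$ and $n\ge K_2\epsilon^{-2}\ln(N/\lambda)$. With probability at least $1-\lambda$, every minimizer $H^\star$ of $\max_{i,j}|\Gamma(H')_{ij}-\widehat\Gamma_{ij}|$ over $H'\in\mathcal N(k,\epsilon)$ has the same directed graph as $H$, and $|h^\star_{ij}-h_{ij}|\le\epsilon/2$ for $i\ne j$.*
2. *[Thresholding suffices] If also $K_1\|H\|_k^2\le k\epsilon/4$, then on the same event $j\to i$ is a link exactly when $|\widehat\Gamma_{ij}|>\epsilon/2$.*
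3. *[The order is optimal] Suppose the snapshots are independent, $N\ge17$ and $n\le K_3\epsilon^{-2}\ln N$. Then every method returns a wrong graph with probability at least $1/2$ for some $H\in\mathcal N(k,\epsilon)$, even without noise.*

We first prove a concentration bound that holds for arbitrary sampling times.

### 8.1. Empirical moments concentrate

**Lemma 5.** *Let $\psi$ be a real trigonometric polynomial with $\int\psi\,d\mu_H=0$ and $\|\psi\|_*\le K_0$. There is $K=K(f,r,K_0)$ such that, for $0<\eta\le1$,*

$$\mathbb P\Big(\Big|\frac1n\sum_s\psi(x^{(s)})\Big|>\eta\Big)\le2e^{-n\eta^2/K}.$$

*Proof.* For independent states this is Hoeffding's inequality. For an orbit, suppose first that the gaps between sampling times are at least $T$.

Let $[\varphi]$ be the norm $\|\varphi\|$ with the term $m=0$ omitted. Proposition 1 and (12) give

$$|\mu_H(\varphi)|\le\|\varphi\|,\qquad\|\varphi-\mu_H(\varphi)\|\le2[\varphi],\qquad[\varphi\circ F^t]\le\tfrac12[\varphi]\quad(t\ge T).$$

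For real $\xi$ with $|\xi|\le1$, put $\varphi_0=1$ and $\varphi_{l+1}=(e^{\xi\psi}\varphi_l)\circ F^{t_l}$. Here the $t_l$ are the gaps in reverse order, followed by $T$. By stationarity, $\mu_H(\varphi_n)=\mathbb E\exp(\xi\sum_s\psi(x^{(s)}))$.

Write $u_l=\mu_H(\varphi_l)$ and $v_l=[\varphi_l]$. We have $\|e^{\xi\psi}-1\|_*\le K|\xi|$ and $\mu_H(e^{\xi\psi})\le1+K\xi^2$. So (10) gives

$$u_{l+1}\le(1+K\xi^2)u_l+K|\xi|v_l,\qquad v_{l+1}\le\tfrac12v_l+K|\xi|(u_l+v_l).$$

If $K|\xi|\le1/4$, induction yields $u_l\le A^l$ and $v_l\le4K|\xi|A^l$, where $A=1+(K+4K^2)\xi^2$.

For arbitrary distinct times, split the sample into $T$ classes with gaps at least $T$ and apply Hölder's inequality. The moment generating function is then at most $e^{Kn\xi^2}$ for $|\xi|\le1/K$, with a larger $K$. Chernoff's bound completes the proof. ∎

### 8.2. Proof of Theorem 3

The estimate $\widehat\Gamma$ uses $\mathcal O(N^2)$ Fourier moments, each involving at most two nodes and frequencies at most $d$. Apply Lemma 5 to their centered real and imaginary parts. Given the states, the errors caused by noise are independent, centered and bounded, so Hoeffding's inequality applies to them. Put $\eta=\epsilon/40$. For $K_2$ large, a union bound gives, with probability at least $1-\lambda$,

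$$\max_{i,j}|\widehat\Gamma_{ij}-\Gamma(H)_{ij}|\le\eta .$$

*Item 1.* A minimizer exists by compactness, and each entry of $\Gamma(H^\star)-\Gamma(H)$ has size at most $2\eta$. Let $\Pi$ keep the diagonal entries and the pairs that are neighbors in $H$ or $H^\star$. This projection has norm one and fixes $H^\star-H$. By (9),

$$\|H^\star-H\|_k\le2\big\|\Pi\big(\Gamma(H^\star)-\Gamma(H)\big)\big\|_k\le4(4k+1)\eta\le20k\eta.$$

Hence $|h_{ij}^\star-h_{ij}|\le\epsilon/2$ for $i\ne j$. Links of both networks have size at least $\epsilon$, so the graphs agree.

*Item 2.* By (9) with $H'=0$, for $i\ne j$ we have $|\widehat\Gamma_{ij}-h_{ij}|\le\eta+K_1\|H\|_k^2/k<\epsilon/2$.

*Item 3.* Fix a real coupling function $h$ with $|h|=1$. Consider the $N-1$ networks whose only nonzero term is $h_{1j}=\epsilon h$, for some $j\ge2$. Each physical measure is the product of copies of $\nu$ and a two-node measure with density $\rho\otimes\rho+\mathcal O(\epsilon)$. Since $\rho$ is bounded below, its $\chi^2$-divergence from $\nu^N$, and hence its relative entropy, is at most $K\epsilon^2$. By Fano's inequality, the average probability of success is at most

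$$\frac{Kn\epsilon^2+\ln2}{\ln(N-1)}.$$

This is at most $1/2$ when $K_3$ is small. ∎

## 9. Conclusions

For almost every isolated map in our class, the departure of the physical measure from a product determines the whole weakly coupled network. The direction of a link can be read from equal-time statistics, using a number of snapshots logarithmic in the network size.

The constants depend on the isolated map and the library degree, and we have not made them explicit. The isolated map must be known up to a small error, and interval maps with real critical points are not covered. We do not know whether every non-affine map satisfying (i) is rigid.
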